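\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\cA}{{\mathcal{A}}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\val}{val}

\title{Network Design Under Budgeted Interdiction Uncertainty: A Doubly Logarithmic Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A robust network has to stay well connected after an adversary has removed some of its edges. We study the design of such networks under budgeted interdiction uncertainty, where each edge takes its own share of the adversary's budget, and $p$ edge-disjoint paths must remain between any two of the $n$ vertices. For one budget, and for any fixed number of regional budgets, we give a randomized $O(\log\log n)$-approximation algorithm. For eight budgets this ratio is best possible up to a constant factor, unless 3SAT on formulas of size $\nu$ can be decided in time $\nu^{O(\log\log\log\nu)}$. For one budget, the Small-Set Expansion Hypothesis rules out every constant ratio. Without any assumption, we show that the best integrality gap among all models that treat the cuts separately is $\Theta(\log\log n)$.
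\end{abstract}

\section{Introduction}\label{sec:introduction}

Networks are built before it is known which of their parts will fail, and some parts are much easier to destroy than others. Robust optimization deals with this by fixing a set of failure scenarios and asking for a solution that withstands all of them. Let $G=(V,E)$ be an undirected multigraph with $n$ vertices and nonnegative integer costs $\pmb{d}$. Vectors are printed in bold, $[k]$ stands for $\{1,\ldots,k\}$, and $w(K)$ stands for $\sum_{e\in K}w_e$. The nominal problem is to find a cheapest $p$-edge-connected spanning subgraph,
\begin{equation}
\min\big\{\pmb{d}^\intercal\pmb{x} \colon x(\delta(S))\ge p \ \ \forall\,\emptyset\ne S\subsetneq V,\ \pmb{x}\in\{0,1\}^E\big\}, \tag*{(Nom)}
\end{equation}
where the cut $\delta(S)$ consists of the edges with exactly one end in $S$. This problem has a 2-approximation \cite{KV}. If any $\Gamma$ edges may fail, in the spirit of Bertsimas and Sim \cite{BS}, it suffices to replace $p$ by $p+\Gamma$, and the guarantee is unchanged.

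Goerigk and Khosravi \cite{GK} proposed budgeted interdiction uncertainty, in which the adversary pays a weight $w_e\in\mathbb{N}$ from a budget $B$ to remove item $e$. They showed that robust selection becomes NP-hard, developed five integer programs, and applied four of them to (Nom) with $p=2$. As in locally budgeted uncertainty \cite{GL}, we also allow $E$ to be partitioned into a fixed number $r$ of regions $E_1,\ldots,E_r$ with separate budgets:
\[ \cU=\Bigg\{\pmb{c}\in\{0,1\}^E \colon \sum_{e\in E_i}w_ec_e\le B_i \ \ \forall i\in[r]\Bigg\}. \]
The model of \cite{GK} is the case $r=1$. The robust network design problem is
\begin{align*}
\min\ & \sum_{e\in E}d_ex_e \tag*{(RND)}\\
\text{s.t. } & \sum_{e\in\delta(S)}(1-c_e)x_e\ge p & \forall\,\emptyset\ne S\subsetneq V,\ \pmb{c}\in\cU\\
& \pmb{x}\in\{0,1\}^E.
\end{align*}
Here $p$ is part of the input, weights are positive, and we assume that the instance is feasible. An edge whose weight exceeds its budget cannot fail. Our algorithm allows such edges, and our lower bounds do not use them.

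We call an edge set \emph{breakable} if some scenario leaves fewer than $p$ of its edges. For example, let $r=1$, $B=9$ and $p=2$. Four edges of weights $2,2,5,9$ are breakable, as the first three can be removed together. Three edges of weight $5$ are unbreakable, although they are fewer and lighter in total.

Two special cases with $r=1$ have received much attention. For $p=1$ and $B=k-1$ we obtain the capacitated $k$-edge-connected spanning subgraph problem, with published ratios $O(\log n)$ \cite{CCKK} and $O(\log k)$ \cite{BCKS}. For $B=q$ and weights in $\{1,q+1\}$ we obtain $(p,q)$-flexible graph connectivity \cite{AHM,BCHI}. Ibrahimpur and V\'egh \cite{IV} give an $O(\log n)$-approximation for it. They also treat several tiers of safety, with a ratio and a running time that grow with the number of tiers; see also \cite{CJK}. The adversarial problem was studied by Zenklusen \cite{Z}. Super-constant lower bounds are known for explicit lists of scenarios \cite{ASZ} and for problems in which only some terminals have to be connected \cite{CGNS,CCKK}. For (RND) with general weights and general $p$, we know of no earlier approximation guarantee and of no super-constant lower bound.

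In this paper we give an $O(\log\log n)$-approximation for every fixed $r$, and three results showing that the double logarithm belongs to the problem. For $r\ge8$ we prove a matching hardness of $\Omega(\log\log n)$, even when $p=1$. For $r=1$ we exclude all constant ratios under the Small-Set Expansion Hypothesis. Also for $r=1$, we prove that every model that reformulates each cut on its own, as those of \cite{GK} do, has integrality gap $\Omega(\log\log n)$.

The algorithm combines several known ideas: knapsack cover inequalities \cite{CFLP,IV}, tree packings for small cuts \cite{K}, the passage from capacities to priorities \cite{CGK}, the splitting of boxes into orthants \cite{AES}, and quasi-uniform sampling \cite{V,CGKS,BP}. The lower bounds rest on two constructions. The first shows that the adversary can single out an arbitrary family of paths in a tree. The second is a tree in which such paths are expensive to cover. It is modeled on Walczak's weighting of Burling's graphs \cite{W}, and is related to the lower bounds for $\epsilon$-nets in \cite{PT}.

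We proceed as follows. Section~\ref{sec:complexity} contains the hardness results. In Section~\ref{sec:formulations} we introduce a new formulation and bound the strength of all formulations of its kind. Section~\ref{sec:rounding} turns its relaxation into the approximation algorithm, and Section~\ref{sec:conclusions} lists what remains open.

\section{Complexity Analysis}\label{sec:complexity}

\subsection{Covering Paths in Trees}

A \emph{ranked tree} is a rooted tree in which each node $v$ has a cost $d_v\ge0$ and a rank $\rk(v)\in\{0,\ldots,D\}$, where $D$ is at most the number of nodes. Every node counts as its own ancestor. For nodes $t^-,t^+$ and $\tau\in[D]$, let $Q(t^-,t^+,\tau)$ be the set of nodes of rank at least $\tau$ that are ancestors of exactly one of $t^-$ and $t^+$.

We consider the problem of finding a cheapest node set that meets each of $M$ given \emph{requirements} $Q_1,\ldots,Q_M$. Rational costs are allowed, as they can be scaled. We need two types of instances.
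\begin{itemize}
\item \textbf{Type 1:} There is one ranked tree, and $Q_k=Q(t_k^-,t_k^+,\tau_k)$.
\item \textbf{Type 2:} There are four ranked trees, and $Q_k=\bigcup_{i\in[4]}Q(t_{ki}^-,t_{ki}^+,\tau_k)$. Here $t_{ki}^+$ is a proper descendant of $t_{ki}^-$ in the $i$th tree, and the four nodes $t_{k1}^-,\ldots,t_{k4}^-$ have the same depth.
\end{itemize}

\begin{lemma}\label{lem:embed}
In polynomial time, an instance of type 1 can be transformed into an instance of (RND) with $r=1$, and an instance of type 2 into one with $r=8$ and $p=1$, such that the following holds. The graph has at most $8M$ vertices. It consists of \emph{free} edges of cost zero and one \emph{link} of cost $d_v$ for each node $v\in\bigcup_kQ_k$. There are cuts $\delta(S_1),\ldots,\delta(S_M)$ such that, for every edge set $H$ that contains the free edges,
\begin{enumerate}
\item[(a)] $H\cap\delta(S)$ is unbreakable for all other cuts $\delta(S)$, and
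\item[(b)] $H\cap\delta(S_k)$ is unbreakable if and only if $H$ contains the link of a node of $Q_k$.
\end{enumerate}
In particular, both instances have the same optimal value.
\end{lemma}

\begin{proof}
Let $N$ be the total number of nodes plus one, and let $W=N^{D+1}$. We first turn a tree into a \emph{ring}. Put a marker $k^-$ on $t_k^-$ and a marker $k^+$ on $t_k^+$. List the $2M$ markers in the preorder of their nodes, and by increasing $k$ at the same node. Create vertices $o=z_0,z_1,\ldots,z_{2M}=o$, and identify the $j$th marker with the pair $z_{j-1},z_j$. An edge \emph{at} a marker joins this pair. Every vertex set separates an even set $Z$ of markers.

The markers in the subtree of a node $v\in\bigcup_kQ_k$ form a nonempty proper interval of the list. The link of $v$ joins the two vertices that enclose this interval, and has weight $N^{\rk(v)}$. It is cut if and only if the interval contains an odd number of markers of $Z$. For $Z=\{k^-,k^+\}$ this means that $v$ is an ancestor of exactly one of $t_k^-,t_k^+$. A set of links in this cut therefore has weight at least $N^{\tau_k}$ if and only if it contains a link of $Q(t_k^-,t_k^+,\tau_k)$.

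Let $P=3M+1$ and define
\[ f(k^-)=g(k^+)=2M+k,\qquad g(k^-)=f(k^+)=M+1-k. \]
Two markers of the same sign already exceed $P$ in $f$ or in $g$. The markers $k^-$ and $l^+$ together have $f$-value $P+k-l$ and $g$-value $P+l-k$. Hence every nonempty even set $Z$ satisfies
\begin{equation}\label{eq:markers}
\max\{f(Z),g(Z)\}>P,\quad\text{or}\quad Z=\{k^-,k^+\}\text{ for some $k$ and }f(Z)=g(Z)=P.
\end{equation}

\emph{Type 1.} Set $p=P+1$ and $B=(Pp+1)W-1$. At each marker $m$ we put $f(m)$ free edges of weight $B$ and $p\,g(m)$ free edges of weight $W$. At $k^-$ we put one more free edge of weight $W-N^{\tau_k}$.

If $g(Z)>P$, the cut has at least $Pp+p$ edges of weight $W$, of which at most $Pp$ can be removed. If $f(Z)>P$, it has at least $p$ edges of weight $B$. Removing one of them exhausts the budget and leaves at least $p$ edges of weight $W$. In both cases the cut is unbreakable. It remains to consider the cut $\delta(S_k)$ with $Z=\{k^-,k^+\}$. Its $p-1$ heaviest edges are those of weight $B$, and its other free edges weigh $B+1-N^{\tau_k}$ in total. So it is breakable if and only if its chosen links weigh less than $N^{\tau_k}$.

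\emph{Type 2.} Number the requirements by non-decreasing depth of $t_{k1}^-$. Build one ring for each tree, and let the four rings share the vertex $o$. Ring indices are taken modulo 4. In ring $i$, let $y_{ki}$ be the vertex directly after $k^-$, and let $I_{ki}$ be the set of vertices after $k^-$ and before $k^+$. Every marker between these two lies in the subtree of $t_{ki}^-$. By our numbering,
\begin{equation}\label{eq:nested}
y_{li}\in I_{ki}\quad\text{implies}\quad l\ge k.
\end{equation}
Let $S_k=\bigcup_iI_{ki}$. Each ring $i$ receives two regions.
\begin{itemize}
\item The first has budget $(P+1)W-1$. It contains the links of tree $i$, a free edge of weight $g(m)W$ at each marker $m$ of the ring, and a free edge of weight $W-N^{\tau_k}$ at each $k^-$.
\item The second has budget $(P+1)2^M-1$ and only free edges. For each $k$ it contains a \emph{join} of weight $2^{M-k}$ between $y_{ki}$ and $y_{k,i+1}$. Let $\xi_{ki}$ be the weight of its joins in $\delta(S_k)$. The region also contains an edge of weight $f(m)2^M$ at each marker $m$ of the ring, and an edge of weight $2^M-1-\xi_{ki}$ at each $k^-$.
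\end{itemize}
By \eqref{eq:nested}, only joins with index larger than $k$ lie in $\delta(S_k)$, so $\xi_{ki}<2^{M-k}$.

As $p=1$, a set is breakable if and only if it fits into all eight budgets. Suppose that $o\notin S\ne\emptyset$ and that the free edges of $\delta(S)$ are breakable. By \eqref{eq:markers}, the part of $S$ in ring $i$ is either empty or equal to $I_{k_ii}$ for some $k_i$. In the latter case only $\xi_{k_ii}$ units of the second budget of ring $i$ remain for joins, so the join of index $k_i$ is not cut. Thus $y_{k_i,i+1}\in S$. The part of $S$ in ring $i+1$ is then nonempty, and $k_{i+1}\le k_i$ by \eqref{eq:nested}. Going around the four rings gives $S=S_k$ for some $k$, which proves (a).

The cut $\delta(S_k)$ meets the second budget of each ring exactly. It exceeds the first budget of ring $i$ if and only if its chosen links from tree $i$ weigh at least $N^{\tau_k}$. This proves (b).
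\end{proof}

\subsection{A Tree That Is Expensive to Cover}\label{sec:tree}

We now construct a ranked tree $\cT=\cT(\Omega,\mu,L,\beta)$. Its parameters are a finite set $\Omega$ of labels with a probability distribution $\mu$, a length $L\in\mathbb{N}$, and a number $\beta\in(0,1/2]$. Set $\theta=\beta/4$ and $h=\lceil4L/\theta\rceil$.

Binary words of length less than $h$ are called \emph{slots}, and those of length $h$ are called \emph{ends}. Let $\pi(s)$ be the probability of the word $s$ when each of its bits is 1 independently with probability $\theta$. Summed over all slots, $\pi$ gives $h$. We order the slots and ends in two ways. In both, the words beginning with $s0$ precede those beginning with $s1$. In \emph{postorder} $s$ follows both groups, and in \emph{inorder} it lies between them.

For an end $\lambda$, let $R(\lambda)$ be the set of slots $s$ such that $\lambda$ begins with $s1$. A slot that is not a prefix of $\lambda$ lies on the same side of $\lambda$ in both orders. Therefore
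\begin{equation}\label{eq:orders}
R(\lambda)=\{\text{slots that follow $\lambda$ in postorder and precede $\lambda$ in inorder}\}.
\end{equation}

Add a blank symbol $\bot$ to $\Omega$, and put $\bar\mu(\bot)=1/2$ and $\bar\mu(\omega)=\mu(\omega)/2$ for $\omega\in\Omega$. For a sequence $u$ of symbols, $\bar\mu(u)$ is the product over its entries. The nodes of $\cT$ are all sequences of fewer than $2^h$ symbols, and the children of a node are its extensions by one symbol. The $j$th entry of a sequence belongs to the $j$th slot in postorder. The root and the nodes ending in $\bot$ have rank and cost zero. Any other node $v=(u,\omega)$ has the \emph{label} $\omega$. If this last entry belongs to the slot $s$, and $s$ is the $i$th slot in inorder, then
\[ \rk(v)=2^h-i,\qquad d_v=\frac1h\,\pi(s)\,\bar\mu(u)\,\mu(\omega). \]
The tree has at most $(|\Omega|+1)^{2^h}$ nodes. The nodes with labels in a set $C\subseteq\Omega$ cost exactly $\mu(C)$ in total.

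A \emph{start} is a pair $(\lambda,u)$ of an end $\lambda$ and a node $u$ whose depth is the number of slots that precede $\lambda$ in postorder. A random start equals $(\lambda,u)$ with probability $\pi(\lambda)\bar\mu(u)$. Let $\tau(\lambda)$ be $2^h$ minus the number of slots that precede $\lambda$ in inorder. Nodes of rank at least $\tau(\lambda)$ are \emph{visible} for $\lambda$. By \eqref{eq:orders}, a node below $u$ is visible if and only if it has a label and its slot lies in $R(\lambda)$.

A downward path from a node \emph{spells} the labels of its visible nodes, where the initial node is not counted. A \emph{leg} of $(\lambda,u)$ is the set of visible nodes of a downward path from $u$ that spells exactly $L$ labels. Each leg thus has $L$ nodes and is of the form $Q(u,t,\tau(\lambda))$.

We define \emph{thick} families $\cA\subseteq\Omega^\ell$ by induction. For $\ell=0$, the family is thick if it is nonempty. For $\ell\ge1$, it is thick if the labels $\omega$ for which $\{\pmb{\omega}'\colon(\omega,\pmb{\omega}')\in\cA\}$ is thick have measure at least $1-\beta$. A thick family has product measure at least $(1-\beta)^\ell$. Its supersets are thick, and so is the family of its prefixes of any given length. Given a node set $X$, we call a start \emph{open} if its legs that avoid $X$ spell a thick family.

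\begin{lemma}\label{lem:tree}
For every node set $X$, a random start is open with probability at least $1-8d(X)/\beta-1/L$.
\end{lemma}

\begin{proof}
For an end $\lambda$ and a node $v$, consider the downward paths from $v$ whose visible nodes below $v$ avoid $X$. Let $\val_\lambda(v)$ be the largest $\ell$ such that the sequences of length $\ell$ spelled by these paths form a thick family. A start $(\lambda,u)$ is open if $\val_\lambda(u)\ge L$. The definition gives two properties.
\begin{enumerate}
\item[(i)] An invisible child $v'$ of $v$ has $\val_\lambda(v')\le\val_\lambda(v)$.
\item[(ii)] The labels of the visible children $v'\notin X$ with $\val_\lambda(v')\ge\val_\lambda(v)$ have measure less than $1-\beta$. Otherwise we would obtain a thick family of length $\val_\lambda(v)+1$ from $v$.
\end{enumerate}

We visit the slots in postorder, and draw a symbol $\omega_s$ and a bit $b_s$ for each slot $s$. The symbols describe a path down from the root of $\cT$. The bits assign an end to every word, by $\lambda(s)=s$ for ends and $\lambda(s)=\lambda(sb_s)$ for slots.

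When we reach $s$, the end $\lambda=\lambda(s1)$ is already determined. Let $v$ be the current node. Its labeled children are visible for $\lambda$, because $s\in R(\lambda)$. Call $s$ \emph{expensive} if the labels of the children of $v$ in $X$ have measure more than $\beta/2$. In this case let $\psi$ be the point mass on $\bot$. Otherwise, (ii) shows that the labels of the children $v'$ with $\val_\lambda(v')<\val_\lambda(v)$ have measure more than $\beta/2$. In this case let $\psi$ be $\mu$ conditioned on these labels.

In both cases $\theta\psi\le\bar\mu$. With probability $\theta$ we set $b_s=1$ and draw $\omega_s$ from $\psi$. Otherwise we set $b_s=0$ and draw $\omega_s$ from $(\bar\mu-\theta\psi)/(1-\theta)$. Given the past, $\omega_s$ has distribution $\bar\mu$, and $b_s=1$ with probability $\theta$. Hence the symbols are independent with distribution $\bar\mu$. Moreover, the bits from any slot onwards are independent of each other and of everything drawn before that slot.

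Let $\lambda^*$ be the end assigned to the empty word, and let $u^*$ be the sequence of symbols at the slots that precede $\lambda^*$ in postorder. For fixed $\lambda$, the event $\lambda^*=\lambda$ depends only on the bits at the prefixes of $\lambda$, which follow $\lambda$ in postorder. So $(\lambda^*,u^*)$ is distributed as a random start.

Follow the path below $u^*$. At a slot outside $R(\lambda^*)$, the next node is invisible for $\lambda^*$. At a slot $s\in R(\lambda^*)$ we have $b_s=1$ and $\lambda(s1)=\lambda^*$. The next node is then invisible if $s$ is expensive, and has a smaller value otherwise. If $Y$ is the number of expensive slots in $R(\lambda^*)$, property (i) yields
\[ \val_{\lambda^*}(u^*)\ge|R(\lambda^*)|-Y. \]

The number $|R(\lambda^*)|$ is binomially distributed with mean $\theta h\ge4L$. By Chebyshev's inequality, it is below $\theta h/2$ with probability at most $1/L$. The event $s\in R(\lambda^*)$ has probability $\theta\pi(s)$. It depends only on the bits at $s$ and its prefixes, so it is independent of whether $s$ is expensive. The definition of the costs gives
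\[ d(X)\ge\frac{\beta}{2h}\sum_s\pi(s)\Pr[s\text{ is expensive}]=\frac{\beta}{2\theta h}\,\mathbb{E}[Y]. \]
Thus $Y>\theta h/4$ with probability at most $8d(X)/\beta$. If neither exceptional event occurs, then $\val_{\lambda^*}(u^*)\ge\theta h/4\ge L$.
\end{proof}

\subsection{One Budget}

For a regular graph with vertex set $\Omega$, let $e(C)$ be the fraction of its edges that have both ends in $C\subseteq\Omega$. The Small-Set Expansion Hypothesis of Raghavendra and Steurer \cite{RS} states that for every $\eta>0$ there is an $\alpha>0$ for which it is NP-hard to distinguish the following two cases. In a Yes-instance, some set $C$ of $\alpha|\Omega|$ vertices has $e(C)\ge(1-\eta)\alpha$. In a No-instance, every such set has $e(C)\le\eta\alpha$.

\begin{theorem}\label{th:sse}
Under the Small-Set Expansion Hypothesis, (RND) with $r=1$ is NP-hard to approximate within any constant factor.
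\end{theorem}

\begin{proof}
Fix an integer $K\ge2$, let $\eta=1/(30K^3)$, and take the corresponding $\alpha$. We may assume that $z=\alpha|\Omega|\ge2$. We may also assume $\alpha\le2\eta$, since a random set of $z$ vertices has $\mathbb{E}[e(C)]\ge\alpha^2/2$, so that there would be no No-instances otherwise.

Let $\mu$ be uniform on $\Omega$, let $\beta=K\alpha\le1/2$ and $L=\lceil2K/\alpha\rceil$, and build $\cT$. For every start $(\lambda,u)$ and every sequence $\pmb{e}=(e_1,\ldots,e_L)$ of edges of the given graph, add a new child $y(\lambda,u,\pmb{e})$ of $u$ with rank $2^h$. Its cost is $\beta$ times the probability of drawing this start and, uniformly and independently, these edges.

For every leg of the start whose $j$th label is an end of $e_j$ for all $j\in[L]$, the leg together with $y(\lambda,u,\pmb{e})$ forms a requirement. If the leg is $Q(u,t,\tau(\lambda))$, this requirement equals $Q(y(\lambda,u,\pmb{e}),t,\tau(\lambda))$. We obtain an instance of type 1. It has polynomial size because $L$ and $h$ are constants.

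For a Yes-instance with set $C$, choose all nodes with labels in $C$, and all nodes $y(\lambda,u,\pmb{e})$ for which no $e_j$ lies inside $C$. This meets every requirement and costs at most
\[ \alpha+\beta(1-\alpha/2)^L\le\alpha+K\alpha\exp(-K)\le2\alpha. \]

Now consider a No-instance. A set $C$ with $\mu(C)\le\beta$ can be divided into $3K$ parts of size at most $z/2$. Any two parts lie in a common set of $z$ vertices, so $e(C)\le\binom{3K}{2}\eta\alpha\le5K^2\eta\alpha$.

Suppose that a node set $X$ of cost at most $\beta/32$ meets all requirements. By Lemma~\ref{lem:tree}, a random start is open with probability at least $1/2$. Fix an open start, and draw $e_1,\ldots,e_L$ one after the other. In each step we try to choose an end of $e_j$ such that the continuations of the chosen labels still form a thick family. The labels that are not allowed have measure at most $\beta$. We therefore fail with probability at most $5K^2\eta\alpha L\le15K^3\eta=1/2$. If we succeed, the chosen labels are spelled by a leg that avoids $X$, and so $y(\lambda,u,\pmb{e})\in X$. This gives $d(X)\ge\beta/4$, a contradiction.

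The optimal values in the two cases thus differ by a factor of at least $K/64$. Lemma~\ref{lem:embed} transfers this gap to (RND).
\end{proof}

\subsection{Eight Budgets}

With several budgets we can reduce from label cover and obtain the exact order of the threshold. As in the reductions for hypergraph vertex cover \cite{H,DGKR}, we use the known fact that large set families have members with a small intersection. We include a proof by a coupling in the style of Marton \cite{M}.

\begin{lemma}\label{lem:intersect}
Let a random subset of a finite set $\Sigma$ contain each element independently with probability $q\in(0,1/4]$. If two families $\cA_1,\cA_2$ of subsets each have probability at least $2^{-L}$, then $|A_1\cap A_2|\le L$ for some $A_1\in\cA_1$ and $A_2\in\cA_2$.
\end{lemma}

\begin{proof}
Let $A_i$ be the random set conditioned on lying in $\cA_i$. We generate both sets together, element by element. Let $q_{ij}$ be the probability that $j\in A_i$, given the earlier decisions for $A_i$. The two decisions on $j$ can be coupled such that $j\in A_1\cap A_2$ with probability
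\[ (q_{1j}+q_{2j}-1)^+\le(q_{1j}-\tfrac12)^++(q_{2j}-\tfrac12)^+. \]
For $t\ge1/2$, Pinsker's inequality bounds the relative entropy of two Bernoulli distributions by $\mathrm{KL}(t\,\|\,q)\ge2(t-1/4)^2\ge2(t-1/2)$. By the chain rule, $\sum_j\mathbb{E}[\mathrm{KL}(q_{ij}\,\|\,q)]=\ln(1/\Pr[\cA_i])\le L\ln2$. Hence $\mathbb{E}|A_1\cap A_2|\le L\ln2$.
\end{proof}

A label cover instance consists of a bipartite graph $(U_1\cup U_2,F)$, an alphabet $\Sigma$, and a set of accepted pairs in $\Sigma\times\Sigma$ for each edge. An assignment $\sigma\colon U_1\cup U_2\to\Sigma$ satisfies an edge if it gives its ends an accepted pair. The PCP theorem and parallel repetition \cite{ALMSS,R} yield the following. Given $t\in\mathbb{N}$ and a 3SAT formula of size $\nu$, one can construct in time $\nu^{O(t)}$ an instance with $|\Sigma|\le2^{O(t)}$. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, no assignment satisfies more than a fraction $2^{-t}$ of them.

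\begin{theorem}\label{th:tight}
Problem (RND) with $r=8$ and $p=1$ is NP-hard to approximate within any constant factor. Moreover, there is an $\epsilon>0$ such that it has no polynomial-time $(\epsilon\log\log n)$-approximation for large $n$, unless 3SAT can be decided in time $\nu^{O(\log\log\log\nu)}$.
\end{theorem}

\begin{proof}
Let $L\ge16$, and take a label cover instance with $t=O(\log L)$ and $2^{-t}<1/(2L^2)$. Let $\Omega$ consist of all subsets of $\Sigma$, and let $\mu$ include each letter independently with probability $2/L$. Build $\cT$ with $\beta=1/2$, so that $h=32L$. The \emph{remainder} of a leg is the set of letters that occur in none of its labels.

Every vertex $u\in U_1\cup U_2$ receives two copies of $\cT$, with costs multiplied by $\deg(u)/|F|$. We attach the copies to four new roots of rank and cost zero. The two copies of a vertex in $U_1$ go to the first and second root, and those of a vertex in $U_2$ go to the third and fourth.

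Consider an edge $uv\in F$, a start, and one leg of this start in each of the four copies of $u$ and $v$. Let $A_1,\ldots,A_4$ be their remainders. If $uv$ accepts no pair in $(A_1\cap A_2)\times(A_3\cap A_4)$, the union of the four legs is a requirement. This is an instance of type 2, and it can be constructed in time $\nu^{O(\log L)}2^{2^{O(L)}}$.

Suppose that $\sigma$ satisfies all edges. In both copies of each vertex $u$, choose the nodes whose label contains $\sigma(u)$. The total cost is $8/L$. If four legs as above avoid these nodes, then $\sigma(u)\in A_1\cap A_2$ and $\sigma(v)\in A_3\cap A_4$, so they do not form a requirement.

Conversely, suppose that a node set $X$ with $d(X)\le1/64$ meets all requirements. Draw an edge of $F$ uniformly and a start independently. By Lemma~\ref{lem:tree}, the start is open in all four copies with probability at least $1-16d(X)-4/L\ge1/2$. Fix a start for which this holds for at least half of the edges, and call these edges good.

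The remainder of $L$ independent labels contains each letter independently with probability $(1-2/L)^L\le1/4$. Thick families have measure at least $2^{-L}$. For each end $u$ of a good edge, Lemma~\ref{lem:intersect} therefore gives two legs that avoid $X$, one in each copy, whose remainders have at most $L$ common letters. Let $\Sigma_u$ be the set of these letters. The four legs of a good edge $uv$ avoid $X$, so they are not a requirement, and $uv$ accepts a pair in $\Sigma_u\times\Sigma_v$. Choosing letters uniformly from the sets $\Sigma_u$ satisfies a fraction of at least $1/(2L^2)$ of all edges in expectation. Hence the formula is satisfiable.

By Lemma~\ref{lem:embed}, an $(L/512)$-approximation for (RND) decides the formula. Constant $L$ gives the first claim. For the second, let $L=\lfloor\epsilon'\log\log\nu\rfloor$ with a sufficiently small constant $\epsilon'>0$. The reduction then takes time $\nu^{O(\log\log\log\nu)}$, and $\log\log n=O(L)$.
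\end{proof}

The reduction is deterministic. It therefore also excludes randomized approximation algorithms, unless 3SAT has a randomized algorithm with the stated running time.

\section{Model Formulations}\label{sec:formulations}

From now on $r$ is an arbitrary fixed number, and hidden constants may depend on it.

\subsection{Cover Inequalities}

A \emph{split} of an edge set $J$ is a partition $J=J_0\cup J_1$ with $|J_0|\le p-1$ and $w(J_1\cap E_i)\le B_i$ for all $i\in[r]$. A set is breakable if and only if it has a split. For a set $J$ with a given split, define the positive integers
\[ \rho_0=p-|J_0|,\qquad\rho_i=B_i+1-w(J_1\cap E_i), \]
and the coefficients
\[ a^J_e=\min\{1/\rho_0,\ w_e/\rho_i\}\in(0,1]\qquad\text{for }e\in E_i. \]

\begin{lemma}\label{lem:cover}
Let $K$ be disjoint from $J$. If $a^J(K)<1$, then the split of $J$ extends to a split of $J\cup K$. If it extends to a split of $J\cup K$, then $a^J(K)<r+1$.
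\end{lemma}

\begin{proof}
A partition $K=K_0\cup K_1$ extends the split if and only if the $r+1$ numbers $|K_0|/\rho_0$ and $w(K_1\cap E_i)/\rho_i$ are all less than one. Their sum is at least $a^J(K)$. It equals $a^J(K)$ if $K_0$ consists of the edges with $a^J_e=1/\rho_0$.
\end{proof}

We obtain the following model:
\begin{align}
\min\ & \sum_{e\in E}d_ex_e \tag*{(IP)}\\
\text{s.t. } & \sum_{e\in\delta(S)\setminus J}a^J_ex_e\ge1 & \forall\,\emptyset\ne S\subsetneq V,\ J\subseteq\delta(S)\text{ with a split} \label{eq:cover}\\
& \pmb{x}\in\{0,1\}^E. \notag
\end{align}
The constraints are valid by Lemma~\ref{lem:cover}, as subsets of breakable sets are breakable. If the chosen edges of a cut are breakable, taking them as $J$ gives a violated constraint. So (IP) is a formulation of (RND). Let $z_{\mathrm{LP}}$ be the optimal value of its relaxation to $\pmb{x}\in[0,1]^E$.

\subsection{Critical Cuts}

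Write $\pmb{a}=\pmb{a}^\emptyset$, and call $a_e$ the \emph{capacity} of $e$. A cheap subgraph takes care of all but polynomially many cuts. We find it greedily, using strong components as in \cite{BK}.

\begin{lemma}\label{lem:skeleton}
In polynomial time one can find $H_0\subseteq E$ with $d(H_0)\le5z_{\mathrm{LP}}$ and $a(H_0\cap\delta(S))\ge1/4$ for all cuts $\delta(S)$.
\end{lemma}

\begin{proof}
Start with $H_0=\emptyset$ and the partition of $V$ into singletons. Scan the edges by non-decreasing $d_e/a_e$, and add an edge to $H_0$ if it joins different parts. After each addition, consider the graph obtained from $H_0$ by contracting the parts. As long as it has an induced subgraph on at least two parts with minimum cut at least $1/4$, merge these parts.

Such a subgraph can be found by splitting recursively along cuts of capacity less than $1/4$. If there is none, the same recursion shows that the edges of $H_0$ running between any $k$ parts have capacity at most $(k-1)/4$. By induction, every part induces a subgraph of $H_0$ whose cuts have capacity at least $1/4$.

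Let $\pmb{x}$ be an optimal solution of the relaxation and let $t\ge0$. Suppose that $k\ge2$ parts remain after all edges with $d_e/a_e\le t$ have been scanned. Every scanned edge between different parts lies in $H_0$. Summing \eqref{eq:cover} with $J=\emptyset$ over the parts gives
\[ \sum_{e\colon d_e/a_e>t}a_ex_e\ge\frac k2-\frac{k-1}4>\frac k4. \]
In particular, only one part remains at the end.

If the scan of one edge reduces the number of parts by $j\ge1$, the edges of $H_0$ that become internal have capacity at most $j/4+1\le5j/4$. Every edge added later eventually becomes internal. So the edges of $H_0$ with $d_e/a_e>t$ have capacity at most
\[ \frac54(k-1)\le5\sum_{e\colon d_e/a_e>t}a_ex_e, \]
and this also holds for $k=1$. Integrating over $t$ gives $d(H_0)\le5\pmb{d}^\intercal\pmb{x}$.
\end{proof}

Call a cut \emph{critical} if $a(H_0\cap\delta(S))<r+1$. By Lemma~\ref{lem:cover}, all other cuts are unbreakable in $H_0$. For fixed $\alpha$, a connected weighted graph has $O(n^{2\alpha})$ cuts within a factor $\alpha$ of the minimum \cite{KS}, and they can be listed in polynomial time \cite{NNI}. With $\alpha=4(r+1)$, we can thus list all critical cuts.

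\subsection{Model Comparison}

Call a relaxation \emph{cut-wise} if its projection to $\pmb{x}$ is an intersection of convex sets, one for each cut, such that the set for $\delta(S)$ contains all binary vectors whose edges in $\delta(S)$ are unbreakable. The relaxation of (IP) is cut-wise. So is that of any model obtained by reformulating the adversarial problem of each cut separately, which is the approach of \cite{GK}.

\begin{theorem}\label{th:gap}
There are instances of (RND) with $r=1$ on which every cut-wise relaxation has integrality gap $\Omega(\log\log n)$.
\end{theorem}

\begin{proof}
Build $\cT$ with a single label, $\beta=1/2$ and $L\ge2$, and let all legs be requirements. A node set $X$ that meets them leaves no start open. Lemma~\ref{lem:tree} gives $d(X)\ge1/32$.

Apply Lemma~\ref{lem:embed}, and set $x_e=1$ on free edges and $x_e=1/L$ on links. This vector costs at most $1/L$. As $|Q_k|=L$, it dominates the average of $L$ binary vectors, each of which consists of the free edges and one link of $Q_k$. All of them are unbreakable in $\delta(S_k)$. In every other cut the free edges suffice. Adding edges preserves unbreakability, so $\pmb{x}$ lies in every cut-wise relaxation. The gap is at least $L/32$, and $n\le2^{2^{O(L)}}$.
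\end{proof}

\section{Approximation Algorithm}\label{sec:rounding}

We now show that the relaxation of (IP) attains this bound.

\subsection{Setup}

Let $q=32(r+1)+1$.

\begin{lemma}\label{lem:orders}
In polynomial time one can find $O(\log n)$ linear orders of $V$ such that every critical cut $\delta(S)$ divides one of them into at most $q$ intervals, each contained in $S$ or in $V\setminus S$.
\end{lemma}

\begin{proof}
With capacities $8\pmb{a}$, all cuts of $H_0$ have value at least two. By the theorem of Nash-Williams and Tutte \cite{NW,T}, these capacities dominate a convex combination of spanning trees.

Take any family of critical cuts, and compute a spanning tree with the fewest crossings of these cuts in total. It has at most $8(r+1)$ edges per cut on average, and so at most $16(r+1)$ edges in at least half of the cuts. A preorder of the tree changes sides at most $32(r+1)$ times for each such cut. We remove these cuts from the family and repeat.
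\end{proof}

In each order, a \emph{block} is a set of vertices with positions $j2^k+1,\ldots,(j+1)2^k$, as far as they exist, where $j\ge0$ and $0\le k\le\lceil\log_2n\rceil$. A \emph{segment} is a prefix or suffix of a block. Every interval is a disjoint union of at most two segments, as we can cut it at the middle of the smallest block that contains it.

Number the edges by non-increasing weight. A \emph{box} is given by a region $i$, two disjoint segments $I,I'$ of one order with $I$ before $I'$, and a number $j$. It consists of the edges of $E_i$ between $I$ and $I'$ that have number at most $j$. By Lemma~\ref{lem:orders}, we have the following property.
\begin{quote}
($*$) For every critical cut $\delta(S)$, region $i$ and number $j$, the edges of $\delta(S)\cap E_i$ with number at most $j$ form a disjoint union of at most $q^2$ boxes.
\end{quote}

\begin{lemma}\label{lem:traces}
For every $F\subseteq E$ and $k\ge1$, the boxes $Q$ give only $O(|F|k^2\log^3n)$ different nonempty sets $Q\cap F$ of size at most $k$.
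\end{lemma}

\begin{proof}
The \emph{kind} of a box records its order, its region, the two blocks, and whether each segment is a prefix or a suffix. An edge is eligible for a kind if it lies in the region, its earlier end lies in the first block, and its later end lies in the second. Each edge is eligible for $O(\log^3n)$ kinds.

Fix a kind. Represent each eligible edge of $F$ by three coordinates, namely the positions of its two ends, with suitable signs, and its number. Break ties in each coordinate arbitrarily. Each set $Q\cap F$ of this kind then consists of the points that satisfy an upper bound in each coordinate.

For a point $e$ and a pair of coordinates, consider the points that are smaller than $e$ in both. Call the $k$ of them with the smallest third coordinate \emph{neighbors} of $e$, or all of them if there are fewer. A point has at most $3k$ neighbors.

Let $e,e'$ be distinct points of a set $Q\cap F$ of size at most $k$. One of them, say $e'$, is smaller in two coordinates. Every point that is smaller than $e$ in these two, and smaller than $e'$ in the third, also lies in $Q\cap F$. So $e'$ is a neighbor of $e$. The set $Q\cap F$ is determined by the at most three points that attain its coordinate-wise maxima. These can be listed such that each is a neighbor of the one before. Hence there are at most $1+3k+9k^2$ sets per eligible edge.
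\end{proof}

\subsection{Sampling}

Let $\Lambda=\lceil C\ln n\rceil$ and $\gamma=\lceil C\ln\ln n\rceil$ for a sufficiently large constant $C$, where $n$ is replaced by 16 if it is smaller. Then $\Lambda\ge\gamma\ge8$. We use the Chernoff bound in the following form: a sum of independent variables in $[0,1]$ with mean at least $m$ is below $m/2$ with probability at most $\exp(-m/8)$.

\begin{lemma}\label{lem:sampling}
Given $\pmb{y}\in[0,1/\gamma]^E$, one can find in expected polynomial time a subset $H$ of its support with $d(H)\le4(\gamma+1)\pmb{d}^\intercal\pmb{y}$ and $|H\cap Q|\ge\lfloor y(Q)\rfloor$ for all boxes $Q$.
\end{lemma}

\begin{proof}
The construction has three steps.
\begin{enumerate}
\item If $y_e\ge1/\Lambda$, set $z_e=y_e$. Otherwise set $z_e=1/\Lambda$ with probability $\Lambda y_e$ and $z_e=0$ else, independently. Let $F$ be the support of $\pmb{z}$.
\item Let $H_1$ contain each $e\in F$ independently with probability $\gamma z_e\le1$. Call $K\subseteq F$ \emph{short} if $|H_1\cap K|<\gamma z(K)/2$. Given $\pmb{z}$, this has probability at most $\exp(-\gamma z(K)/8)$.
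\item List $F$ as $e_1,e_2,\ldots$, depending only on $\pmb{z}$, such that each $e_j$ lies in at most $\Delta=O(\Lambda^6\log^3n)$ different sets $Q\cap\{e_j,e_{j+1},\ldots\}$ of size at most $\Lambda^2$, where $Q$ is a box. By Lemma~\ref{lem:traces} and averaging, a suitable next edge always exists. Put $e_j$ into $H_2$ if one of these sets is short and has $z$-value at least $1/4$.
\end{enumerate}
Let $H=H_1\cup H_2$. Given $\pmb{z}$, an edge $e\in F$ lies in $H_2$ with probability at most $\Delta\exp(-\gamma/32)\le1/\Lambda\le z_e$, by the choice of $C$. So $\mathbb{E}[d(H)]\le(\gamma+1)\pmb{d}^\intercal\pmb{y}$, and the cost bound fails with probability at most $1/4$.

Boxes that differ only in their number $j$ form a chain, and there are $O(n^4\log n)$ chains. For each chain and each integer $\ell\ge1$, consider its smallest box $Q$ with $y(Q)\ge\ell$, if there is one. It suffices to show that $|H\cap Q|\ge\ell$.

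We exclude two bad events. The first is $z(Q)<\ell/2$. It has probability at most $\exp(-\Lambda\ell/8)$, by the Chernoff bound for $\Lambda z(Q)$ with its constant terms divided into pieces of size at most one. The second is that $z(Q)\ge\ell/2$, $|Q\cap F|>\Lambda^2$ and $Q\cap F$ is short. Here $z(Q)\ge\max\{\Lambda,\ell/2\}$, so the probability is at most $\exp(-\Lambda/2-\ell/4)$. For large $C$, these probabilities sum to at most $1/4$ over all chains and all $\ell$.

Assume that no bad event occurs. If $|Q\cap F|>\Lambda^2$, then $|H_1\cap Q|\ge\gamma\ell/4\ge\ell$. Otherwise, consider the edges $e_j\in Q$ whose tail $Q\cap\{e_j,e_{j+1},\ldots\}$ has $z$-value at least $\ell/4$. The other edges of $Q$ have total value less than $\ell/4$. The considered edges thus have total value at least $\ell/4$, so there are at least $\gamma\ell/4\ge\ell$ of them. If all of them lie in $H_2$, we are done. If not, one of their tails is not short, and $|H_1\cap Q|\ge\gamma\ell/8\ge\ell$.

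One trial therefore succeeds with probability at least $1/2$. Success can be checked in polynomial time, and we repeat until it occurs.
\end{proof}

\subsection{Rounding}

\begin{theorem}\label{th:algorithm}
For every fixed $r$, the relaxation of (IP) has integrality gap $O(\log\log n)$. A feasible solution of (RND) that costs $O(\log\log n)$ times the optimum can be found in expected polynomial time.
\end{theorem}

\begin{proof}
Let $\kappa=rq^2+r+1$. For $\pmb{x}\in[0,1]^E$ let
\[ A=H_0\cup\{e\in E\colon x_e\ge1/(\kappa\gamma)\}. \]
Call $\pmb{x}$ \emph{acceptable} if it satisfies \eqref{eq:cover} for every critical cut $\delta(S)$ and every split of $J=A\cap\delta(S)$.

Let $\pmb{x}$ be acceptable. Set $y_e=\kappa x_e$ outside $A$ and $y_e=0$ on $A$, and take $H$ from Lemma~\ref{lem:sampling}. Then
\[ d(A\cup H)\le5z_{\mathrm{LP}}+\kappa(5\gamma+4)\,\pmb{d}^\intercal\pmb{x}. \]
Suppose that $(A\cup H)\cap\delta(S)$ has a split for some $S$. The cut is then critical. Restrict the split to $J=A\cap\delta(S)$. Lemma~\ref{lem:cover} gives $a^J(H\cap\delta(S))<r+1$.

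Within a region, $a^J_e$ is a non-decreasing function of $w_e$. By ($*$), each set $K_{it}=\{e\in\delta(S)\cap E_i\colon a^J_e\ge t\}$ is therefore a disjoint union of at most $q^2$ boxes, and $|H\cap K_{it}|\ge y(K_{it})-q^2$. It follows that
\[ a^J(H\cap\delta(S))=\sum_{i\in[r]}\int_0^1|H\cap K_{it}|\,dt\ge\kappa\sum_{e\in\delta(S)\setminus J}a^J_ex_e-rq^2\ge r+1, \]
a contradiction. So $A\cup H$ is feasible. An optimal solution of the relaxation is acceptable, which proves the bound on the gap.

It remains to find a cheap acceptable vector, for which we follow \cite{CFLP}. Among the splits of $J$ with given numbers $|J_0\cap E_i|$, the one that puts the heaviest edges of each region into $J_0$ has the smallest coefficients $a^J_e$. Its constraint implies the others. Hence at most $(|E|+1)^r$ constraints per critical cut have to be checked. In polynomial time, we either find that $\pmb{x}$ is acceptable or obtain a violated constraint of the relaxation.

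For an integer $\zeta$, run the ellipsoid method \cite{GLS} on the relaxation with the additional constraint $\pmb{d}^\intercal\pmb{x}\le\zeta$. Use this test for separation, and stop at the first acceptable vector of cost at most $\zeta$. If none is found, then $z_{\mathrm{LP}}>\zeta$. Binary search gives an acceptable vector of cost at most $\lceil z_{\mathrm{LP}}\rceil$. As the costs are integer, this is at most the optimum of (RND).
\end{proof}

Together with Theorems~\ref{th:tight} and~\ref{th:gap}, and since regions may be empty, we arrive at the following result.

\begin{corollary}
For every fixed $r\ge1$, the best worst-case integrality gap of a cut-wise relaxation of (RND) is $\Theta(\log\log n)$. For every fixed $r\ge8$, the best ratio of a randomized polynomial-time algorithm is $\Theta(\log\log n)$, unless 3SAT has a randomized algorithm with running time $\nu^{O(\log\log\log\nu)}$.
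\end{corollary}

\section{Conclusions}\label{sec:conclusions}

If all attacks cost the same, a robust spanning network is as easy to approximate as a nominal one. We have shown that attack weights change this, and that the loss is at most doubly logarithmic for any weights, any connectivity requirement and any fixed number of budgets. The bound is tight for algorithms from eight budgets on, and for cut-wise models already with one budget.

For one budget, our hardness result rests on the Small-Set Expansion Hypothesis and gives no explicit rate of growth. We have not determined whether $\Omega(\log\log n)$-hardness holds in this case. Our instances with one budget also use a large value of $p$ and many different weights, so they give no lower bound for $p=2$ or for the two special cases from the introduction. Finally, the constants and the exponent of our algorithm are large. It would be useful to test whether the inequalities \eqref{eq:cover} help as cutting planes in practice.

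\end{document}
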